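\documentclass[12pt,a4paper]{article}
\usepackage{latexsym,amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corol}{Corollary}

\newcommand{\OR}{\mathsf{OR}}
\newcommand{\XOR}{\mathsf{XOR}}
\newcommand{\SUM}{\mathsf{SUM}}
\newcommand{\LL}{\mathsf{L}}

\newenvironment{pnote}{\smallskip \small \noindent $\blacktriangleright$}{\hfill$\blacktriangleleft$\smallskip}

\begin{document}
\title{A polynomial gap between additive and disjunctive coverings of the Kneser--Sierpinski matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We give a method for proving lower bounds on the depth-2 additive
complexity of Kronecker powers. It shows that every partition of
the ones of the $N\times N$ Kneser--Sierpinski (disjointness)
matrix into rectangles has complexity at least $N^{1.1635}$. If
the rectangles may overlap, the complexity is known to be
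$N^{\log_2\sqrt5+o(1)}\prec N^{1.161}$. So the depth-2 $\SUM$- and
$\OR$-complexities of this matrix are polynomially separated. We
prove such a separation also for the Kneser matrices on
$\lfloor\beta n\rfloor$-subsets of $[n]$, for every fixed
$0<\beta<1/2$. For sufficiently small~$\beta$, their
$\XOR$-coverings are polynomially cheaper than $\SUM$-coverings as
well.
\end{abstract}

\section{Introduction}

We begin with the terminology, which is taken from~\cite{js13,ser22}.

A {\it rectangle} $R=X\times Y$ is a boolean matrix whose ones are
the intersections of a set $X$ of rows with a set $Y$ of columns.
Its {\it complexity} is $w(R)=|X|+|Y|$, and its {\it spectral
weight} is $\sigma(R)=\sqrt{|X||Y|}$. For a family $F$ of
rectangles, $w(F)$ and $\sigma(F)$ are the sums of these
quantities over~$F$. Clearly, $w(F)\ge2\sigma(F)$.

A family $F$ is a $\SUM$-, $\OR$- or $\XOR$-{\it covering} of a
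boolean matrix $A$ if $A$ is, respectively, the integer sum, the
disjunction, or the sum modulo~2 of its members. Thus a
$\SUM$-covering is a partition of the ones of $A$. We write
$\LL_2(A)$ for the least complexity of an $\LL$-covering of $A$.
This is the number of wires in an optimal depth-2 linear circuit
of type~$\LL$. The {\it degree} of a covering is the largest number
of its rectangles that meet one row or one column.

For $N=2^n$, the {\it Kneser--Sierpinski matrix} is the Kronecker
power
\[
 D_N=D_2^{\otimes n},\qquad D_2=\begin{bmatrix}1&1\\1&0\end{bmatrix}.
\]
If rows and columns are indexed by subsets of $[n]$, its ones
correspond to disjoint pairs. The {\it Kneser matrix} $K_{n,k}$ is
the submatrix of $D_N$ formed by the $k$-element subsets. It has
order $C_n^k$.

The $\OR$-complexity of $D_N$ is well understood. Jukna and
Sergeev~\cite{js13} proved a lower bound with the exponent
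$\log_2\sqrt5=1.16096\ldots$ Chistikov, Iv\'an, Lubiw and
Shallit~\cite{cils17} found a nearly optimal covering. It is now
known that\footnote{The symbols $\prec$ and $\preceq$ compare orders
of growth, strictly and non-strictly.}
\begin{equation}\label{or}
 \OR_2(D_N)=N^{\log_2\sqrt5+o(1)}\prec N^{1.161},
\end{equation}
and that the least degree of an $\OR$-covering is
$(2/\sqrt3)^{n+o(n)}$. See~\cite[Appendix~C]{al25}
and~\cite[Sections~9, 10]{ye26b}; the degree bound goes back
to~\cite{nw21}.

The rectangles in these coverings overlap, and it was left open
in~\cite{cils17} whether the approach is of any use for
$\SUM$-coverings. The upper bound on the exponent of $\SUM_2(D_N)$
has been lowered from $1.272$~\cite{js13} to $1.258$ by Alman, Guan
and Padaki~\cite{agp23}, to $1.251$ by Sergeev~\cite{ser22}, to
$1.2495$ by Alman and Li~\cite{al25}, and to $1.2449$ and then
$1.1989$ by Ye~\cite{ye26a,ye26b}. The last paper also constructs
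$\SUM$-coverings of degree $O(1.2^n)$.

Meanwhile, the lower bound has remained the one inherited
from~(\ref{or}). Ye~\cite[Corollary~10.10]{ye26b} obtains the same
values $\sqrt5$ and $2/\sqrt3$ for circuits with bounded
coefficients. For arbitrary coefficients, Tomar~\cite{tom26} gives
a conditional lower bound with the exponent $1.04\ldots$ So it was
possible that the sequence of upper bounds would end at
$\log_2\sqrt5$, that is, that forbidding overlaps costs only a
factor $N^{o(1)}$.

We show that this is not the case:
\[
 \SUM_2(D_N)\ge N^{1.1635},\qquad\text{hence}\qquad
 \frac{\SUM_2(D_N)}{\OR_2(D_N)}\succ N^{0.0025}.
\]
Likewise, every $\SUM$-covering of $D_N$ has degree at least
$1.158^n$, while $2/\sqrt3=1.1547\ldots$ The degree governs the
running time of the algorithms for orthogonal vectors
in~\cite{al25,ye26b}. There, $\OR$-coverings are used to detect an
orthogonal pair, and $\SUM$-coverings to count such pairs. Thus no
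choice of a partition makes the degree bound for counting match
the one for detection.

The gap is present on every layer of constant density. For any
fixed $0<\beta<1/2$ and $k=\lfloor\beta n\rfloor$, the ratio
$\SUM_2(K_{n,k})/\OR_2(K_{n,k})$ is exponential in $n$. For any
$\varepsilon>0$, if $\beta$ is small enough and $n$ is large, then
\[
 \SUM_2(K_{n,k})\ge(3-\varepsilon)^kC_n^k,\qquad\text{whereas}\qquad
 \XOR_2(K_{n,k})\le2^{k+1}C_n^k.
\]
Sergeev~\cite{ser22} asked whether $\XOR$-coverings of $D_N$ can be
substantially more efficient than additive ones. The last pair of
bounds gives a positive answer for the sparse layers of $D_N$. For
the whole matrix the question stays open.

\begin{pnote}
All our lower bounds also hold for depth-2 circuits with arbitrary
nonnegative real coefficients. Here a covering is a decomposition
$\sum a_ib_i^T$ with nonnegative vectors $a_i,b_i$. Its complexity,
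spectral weight and degree are those of the family of supports of
the terms.
\end{pnote}

The number $\sqrt5$ is the trace norm of $D_2$. It is also the cost
of the {\it fractional} partition
\begin{equation}\label{frac}
 D_2=\begin{bmatrix}1\\0\end{bmatrix}\begin{bmatrix}\frac12&1\end{bmatrix}
   +\begin{bmatrix}\frac12\\1\end{bmatrix}\begin{bmatrix}1&0\end{bmatrix},
\end{equation}
if a term $ab^T$ is charged $\|a\|_2\|b\|_2$. To go further, we
need an argument that tells a partition from a fractional one. We
replace the trace norm by a Schatten quasi-norm, which is sensitive
to the number of terms, and evaluate it after applying a noise
operator on both sides.

The ingredients are classical. They are the subadditivity of
Schatten quasi-norms~\cite{mcc67}, the tensorization argument of
Bonami and Beckner~\cite{bon70,bec75}, and a two-point inequality
which is a form of biased hypercontractivity~\cite{ole03}. We
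include their short proofs. Singular values were applied to linear
circuits with bounded coefficients, for example,
in~\cite{lok01,pud00}. What appears to be new is the combination
of these tools with the restriction on the supports of the
rectangles.

\section{The lower bound method}

In this section $A$ is an arbitrary nonzero boolean $r\times r$
matrix. The matrix $D_2$ will serve as a running example.

Fix $0<p\le1$. For a real matrix $X$ with singular values
$s_1(X)\ge s_2(X)\ge\ldots$, put
\[
 S_p(X)=\sum_j s_j(X)^p.
\]
In particular, $S_1$ is the trace norm. Singular values multiply
under the Kronecker product, so $S_p(X\otimes Y)=S_p(X)S_p(Y)$.

For a vector $a$, let $\|a\|_q=\left(\sum|a_i|^q\right)^{1/q}$. The
exponent relevant to coverings is $q=2p$. Indeed, if a rectangle is
written as $R=ab^T$ with boolean vectors $a,b$, then
\begin{equation}\label{sig}
 \left(\|a\|_{2p}\|b\|_{2p}\right)^p=\sigma(R)
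\end{equation}
for every $p$.

For a real matrix $P$ and a nonempty set $I$ of its columns, define
\[
 \nu(P,I)=\max\left\{\frac{\|Pa\|_2}{\|a\|_{2p}}\ :\ a\ne0,\ \ a_i=0\text{ for }i\notin I\right\}.
\]
Given nonsingular real $r\times r$ matrices $P$ and $Q$, let
\begin{equation}\label{kappa}
 \kappa=\max_{I\times J}\ \bigl(\nu(P,I)\,\nu(Q,J)\bigr)^p,
\end{equation}
where the maximum is over all nonempty all-ones submatrices
$I\times J$ of $A$.

\begin{theorem}\label{main}
Let $M=\sum_i a_ib_i^T$, where $a_i,b_i$ are real vectors, and each
term $a_ib_i^T$ vanishes at all zeros of $A^{\otimes n}$. Then
\begin{equation}\label{gen}
 \sum_i\left(\|a_i\|_{2p}\|b_i\|_{2p}\right)^p\ \ge\
 \kappa^{-n}\,S_p\!\left(P^{\otimes n}M\,(Q^T)^{\otimes n}\right).
\end{equation}
In particular, every $\SUM$-covering $F$ of $A^{\otimes n}$
satisfies
\begin{equation}\label{pow}
 \sigma(F)\ge\left(\frac{S_p(PAQ^T)}{\kappa}\right)^{n}.
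\end{equation}
\end{theorem}

\begin{pnote}
Let $A=D_2$. If $P$ and $Q$ are identity matrices, then $\kappa=1$,
and the base in~(\ref{pow}) is $\phi^p+\phi^{-p}$, where $\phi$ is
the golden ratio. This equals $\sqrt5$ for $p=1$ and is smaller for
$p<1$. If $p=1$, then no choice of $P,Q$ gives more than $\sqrt5$,
as one sees by applying~(\ref{gen}) to the
decomposition~(\ref{frac}). So we will have to use both a value
$p<1$ and nontrivial matrices $P,Q$.
\end{pnote}

\begin{proof}
We first bound $S_p$ of a sum of rank-1 matrices. Next we show that
$\nu$ is submultiplicative. Then we apply both facts to the given
decomposition.

{\bf I.} Let $X=\sum_i u_iv_i^T$ and $c_i=\|u_i\|_2\|v_i\|_2$. We
claim that
\begin{equation}\label{subadd}
 S_p(X)\le\sum_i c_i^{\,p}.
\end{equation}
For $p=1$ this is the triangle inequality, so assume $p<1$. Fix
$\tau>0$, and let $m$ be the number of indices $i$ with
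$c_i\ge\tau$. Denote by $X'$ the sum of the terms with $c_i<\tau$.
The rank of $X-X'$ is at most $m$. By Weyl's inequality,
$s_{j+m}(X)\le s_j(X')$ for all $j$. Therefore
\[
 \sum_j\min\{s_j(X),\tau\}\le m\tau+S_1(X')
 \le m\tau+\sum_{c_i<\tau}c_i=\sum_i\min\{c_i,\tau\}.
\]
Now~(\ref{subadd}) follows by integration over $\tau$, since for
$x\ge0$,
\[
 x^p=p(1-p)\int_0^\infty\min\{x,\tau\}\,\tau^{p-2}\,d\tau.
\]

{\bf II.} Let us check that for any real matrices $P_1,P_2$,
\begin{equation}\label{tens}
 \nu(P_1\otimes P_2,\,I_1\times I_2)\le\nu(P_1,I_1)\,\nu(P_2,I_2).
\end{equation}
Denote the two factors on the right by $\nu_1,\nu_2$. Take a vector
$a(x,y)$ supported on $I_1\times I_2$. Let $c(i,y)$ be the $i$-th
coordinate of the vector $P_1a(\cdot,y)$. For each $i$, the vector
$c(i,\cdot)$ is supported on $I_2$. Hence
\[
 \|(P_1\otimes P_2)a\|_2^2=\sum_i\|P_2\,c(i,\cdot)\|_2^2
 \le\nu_2^2\sum_i\Bigl(\sum_y|c(i,y)|^{2p}\Bigr)^{1/p}.
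\]
Since $1/p\ge1$, the triangle inequality for $\|\cdot\|_{1/p}$
bounds the last sum over~$i$ by
\[
 \Bigl(\sum_y\Bigl(\sum_i c(i,y)^2\Bigr)^{p}\Bigr)^{1/p}
 \le\nu_1^2\Bigl(\sum_y\|a(\cdot,y)\|_{2p}^{2p}\Bigr)^{1/p}
 =\nu_1^2\,\|a\|_{2p}^2.
\]
This proves~(\ref{tens}).

{\bf III.} Consider a nonzero term $ab^T$ of the decomposition.
The supports of $a$ and $b$ are subsets of $[r]^n$. Let $I_m$ and
$J_m$ be their projections onto the $m$-th coordinate. Since $ab^T$
vanishes at the zeros of $A^{\otimes n}$, each $I_m\times J_m$ is
an all-ones submatrix of $A$. The vector $a$ is supported on
$I_1\times\ldots\times I_n$, and $b$ on $J_1\times\ldots\times
J_n$. So~(\ref{tens}) and~(\ref{kappa}) give
\[
 \left(\|P^{\otimes n}a\|_2\,\|Q^{\otimes n}b\|_2\right)^p
 \le\kappa^n\left(\|a\|_{2p}\|b\|_{2p}\right)^p.
\]
To obtain~(\ref{gen}), apply~(\ref{subadd}) to
\[
 P^{\otimes n}M\,(Q^T)^{\otimes n}=\sum_i\,(P^{\otimes n}a_i)(Q^{\otimes n}b_i)^T.
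\]
For a $\SUM$-covering $F$ of $M=A^{\otimes n}$, the left side
of~(\ref{gen}) equals $\sigma(F)$ by~(\ref{sig}). The right side is
the one in~(\ref{pow}), by the multiplicativity of $S_p$.
\end{proof}

\begin{pnote}
Suppose a boolean matrix $M\le A^{\otimes n}$ is written as $\sum
a_ib_i^T$ with nonnegative vectors. Then each term vanishes at the
zeros of $M$, and its entries do not exceed~1. After rescaling, the
coordinates of $a_i$ and $b_i$ do not exceed~1 either. So the left
side of~(\ref{gen}) can only grow when $a_i,b_i$ are replaced by
the indicators of their supports. This is why the bounds below
extend to nonnegative coefficients.
\end{pnote}

\section{Coverings of the Kneser--Sierpinski matrices}

From now on, $A=D_2$, with rows and columns numbered $0,1$. We take
\[
 P=Q=\Gamma^{1/2},\qquad \Gamma=\begin{bmatrix}1&\gamma\\\gamma&1\end{bmatrix},\qquad 0<\gamma<1.
\]
Up to a scalar, $P^{\otimes n}$ is the usual noise operator on the
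boolean cube. It is convenient to express $\gamma$ through another
parameter.

\begin{lemma}\label{two}
Let $1/2<p<1$ and $t>0$. Put
\begin{equation}\label{gam}
 \gamma=\frac{t^{2p-1}-t}{1-t^{2p}}=\frac{\sinh((1-p)\ln t)}{\sinh(p\ln t)},
\end{equation}
with the limit value $\gamma=(1-p)/p$ for $t=1$. Then $0<\gamma<1$,
and
\begin{equation}\label{kap}
 \kappa^2=\frac{(1+2\gamma t+t^2)^p}{1+t^{2p}}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\varphi(v)=\sinh((1-p)v)/\sinh(pv)$. This function is positive
and strictly decreasing for $v>0$, because $1-p<p$ and $x\coth x$
increases for $x>0$. Its limit at zero is $(1-p)/p<1$. As
$\gamma=\varphi(|\ln t|)$, we have $0<\gamma<1$.

The maximal all-ones submatrices of $D_2$ are $\{0\}\times\{0,1\}$
and $\{0,1\}\times\{0\}$. Since $\nu(P,\{0\})=1$, we get
\[
 \kappa^2=\nu(P,\{0,1\})^{2p}=
 \max_{a\ne0}\frac{(a_0^2+2\gamma a_0a_1+a_1^2)^p}{|a_0|^{2p}+|a_1|^{2p}}.
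\]
One may assume $a_0\ge a_1\ge0$. By homogeneity and continuity, it
suffices to consider $a=(e^{v/2},e^{-v/2})$ with $v\ge0$. The
fraction becomes $(2\cosh v+2\gamma)^p/(2\cosh pv)$, and the
derivative of its logarithm is
\[
 p\cdot\frac{\sinh((1-p)v)-\gamma\sinh pv}{(\cosh v+\gamma)\cosh pv}.
\]
For $v>0$ it has the sign of $\varphi(v)-\varphi(|\ln t|)$. Hence
the maximum is attained at $v=|\ln t|$. Up to scaling and the order
of coordinates, this is the point $a=(1,t)$.
\end{proof}

For $z>0$, consider the weighted matrix
$D(z)=\begin{bmatrix}1&z\\z&0\end{bmatrix}$. The symmetric matrix
$PD(z)P$ is similar to $\Gamma D(z)$, which has trace $1+2\gamma z$
and determinant $-z^2(1-\gamma^2)$. Thus its singular values are
\begin{equation}\label{sv}
 s_{1,2}=\frac12\left(\sqrt{1+4\gamma z+4z^2}\pm(1+2\gamma z)\right).
\end{equation}

For the rest of this section, set $p=0.9$ and $t=0.4$. Then
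\[
 t^{2p}=0.1921799\ldots,\qquad \gamma=0.0995887\ldots,\qquad \kappa=1.008827\ldots
\]
For $z=1$, formula~(\ref{sv}) gives $s_1=1.761306\ldots$ and
$s_2=0.562129\ldots$ Therefore
\[
 \frac{S_p(PD_2P)}{\kappa}>\frac{1.66437+0.59545}{1.00883}>2.24004>2^{1.1635}.
\]
From~(\ref{pow}) and~(\ref{or}) we obtain the main result.

\begin{corol}\label{size}
$\SUM_2(D_N)\ge N^{1.1635}$. Consequently,
\[
 \SUM_2(D_N)\succ N^{0.0025}\cdot\OR_2(D_N).
\]
\end{corol}

The same $p$ and $t$ yield a bound on the degree.

\begin{corol}\label{deg}
Every $\SUM$-covering of $D_N$, $N=2^n$, has degree at least
$1.158^n$.
\end{corol}

\begin{proof}
Let the covering consist of rectangles $X_i\times Y_i$ and have
degree~$\Delta$. Put $z=2^{-1/(2p)}$. For each $x\subseteq[n]$,
multiply the row and the column labeled by $x$ by $z^{|x|}$. The
covering turns into a decomposition of $M=D(z)^{\otimes n}$ to which
Theorem~\ref{main} applies. Write $\mu(X)=\sum_{x\in X}2^{-|x|}$.
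The left side of~(\ref{gen}) is
\[
 \sum_i\sqrt{\mu(X_i)\mu(Y_i)}\le\sqrt{\sum_i\mu(X_i)\cdot\sum_i\mu(Y_i)}\le\Delta\cdot(3/2)^n.
\]
Here $z=0.68039\ldots$, and~(\ref{sv}) gives $s_1=1.45133\ldots$,
$s_2=0.31581\ldots$ So $s_1^p+s_2^p>1.7526$, and
\[
 \Delta^{1/n}\ge\frac{1.7526}{1.5\cdot1.00883}>1.158.\qedhere
\]
\end{proof}

\section{Coverings of the Kneser matrices}

We now apply the method to a single layer of $D_N$. The argument
needs no numerical calculations. Throughout, $h(x)=-x\ln
x-(1-x)\ln(1-x)$ and $H(a,b)=a\,h(b/a)$. Thus a binomial
coefficient with parameters $an+O(1)$ and $bn+O(1)$ equals
$e^{nH(a,b)+o(n)}$.

First, recall two simple coverings of $K_{n,k}$, where $k<n/2$. For
a set $T$ with $|T|\le k$, take the rectangle formed by the rows
and columns containing $T$. An entry $(x,y)$ lies in $2^{|x\cap
y|}$ of these rectangles, so they form an $\XOR$-covering. Each row
and each column meets $2^k$ of them. Hence
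\begin{equation}\label{xor}
 \XOR_2(K_{n,k})\le2^{k+1}C_n^k.
\end{equation}

The second covering is the probabilistic version of the one
in~\cite{cils17}. Choose a random set $T$ of size $\lfloor
n/2\rfloor$, and take the rectangle $\{x\subseteq T\}\times\{y: y\cap
T=\emptyset\}$. A given disjoint pair is covered with probability
\[
 C_{n-2k}^{\lfloor n/2\rfloor-k}\big/C_n^{\lfloor n/2\rfloor}\ge4^{-k}/(n+1).
\]
There are at most $3^n$ such pairs. So, with positive probability,
$2n(n+1)4^k$ independent rectangles cover all of them. This gives
\begin{equation}\label{ork}
 \OR_2(K_{n,k})\preceq n^2\,4^kC_{\lceil n/2\rceil}^k\preceq n^2\,2^kC_n^k.
\end{equation}

\begin{theorem}\label{kneser}
Fix $0<\beta<1/2$, and let $k=\lfloor\beta n\rfloor$.

$(a)$ There is $\delta=\delta(\beta)>0$ such that for all
sufficiently large $n$,
\[
 \SUM_2(K_{n,k})\ge e^{\delta n}\cdot\OR_2(K_{n,k}).
\]

$(b)$ For every $0<\varepsilon<1$ there is $\beta_0>0$ such that,
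if $\beta<\beta_0$, then for all sufficiently large $n$,
\[
 \SUM_2(K_{n,k})\ge(3-\varepsilon)^k\,C_n^k.
\]
\end{theorem}

\begin{proof}
We derive a general bound with free parameters, and then choose
them in two ways.

{\bf I.} Take $p,t,\gamma,\kappa$ as in Lemma~\ref{two}. Let $M$ be
the matrix $K_{n,k}$ padded by zeros to the size of $D_N$. By
Theorem~\ref{main} and~(\ref{sig}),
\begin{equation}\label{lay}
 \SUM_2(K_{n,k})\ge\kappa^{-n}S_p\!\left(P^{\otimes n}MP^{\otimes n}\right).
\end{equation}
The matrix in parentheses is symmetric. Its nonzero eigenvalues
are those of $GK_{n,k}$, where $G$ is the submatrix of
$\Gamma^{\otimes n}$ formed by the $k$-element sets.

For $0\le j\le k$, consider the vector
\[
 f_j=(e_0\otimes e_1-e_1\otimes e_0)^{\otimes j}\otimes\mathbf 1_{k-j}.
\]
Here $e_0,e_1$ is the standard basis of $\mathbb R^2$, and $\mathbf
1_{k-j}$ is the indicator of the $(k-j)$-element subsets of the
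last $n-2j$ coordinates. The vector $f_j$ is supported on the
$k$-element sets. Its images under permutations of $[n]$ span the
$j$-th eigenspace of the Johnson scheme, which has dimension
$C_n^j-C_n^{j-1}$, see e.g.~\cite[Ch.~6]{gm16}.

For any $2\times2$ matrix $B$, the matrix $B\otimes B$ multiplies
$e_0\otimes e_1-e_1\otimes e_0$ by $\det B$. On the remaining
$n-2j$ coordinates, we just take a row sum over the
$(k-j)$-element sets. It follows that $f_j$ and its images are
eigenvectors of both $K_{n,k}$ and $G$, with the eigenvalues
\[
 \lambda_j=(-1)^jC_{n-k-j}^{k-j},\qquad
 g_j=(1-\gamma^2)^j\sum_i C_{n-k-j}^{i}\,C_{k-j}^{i}\,\gamma^{2i},
\]
respectively. So the value of $S_p$ in~(\ref{lay}) is at least
$(C_n^j-C_n^{j-1})\,|\lambda_jg_j|^p$.

Choose $0<\alpha<\beta$, and put
\[
 a=1-\beta-\alpha,\qquad b=\beta-\alpha.
\]
Choose also $0<x\le b$. Take $j=\lfloor\alpha n\rfloor$, and keep
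in $g_j$ a single nonzero summand with $i=xn+O(1)$. We arrive at
$\SUM_2(K_{n,k})\ge e^{En-o(n)}$, where
\begin{multline}\label{E}
 E=h(\alpha)-\ln\kappa\\
 +p\Bigl(H(a,b)+\alpha\ln(1-\gamma^2)+H(a,x)+H(b,x)+2x\ln\gamma\Bigr).
\end{multline}
In the estimates below we use the expansion
\begin{equation}\label{exp}
 H(u,x)=x\ln(eu/x)+O(x^2/u).
\end{equation}

{\bf II.} Let us prove $(a)$. By the first bound in~(\ref{ork}),
$\OR_2(K_{n,k})\le e^{E_0n+o(n)}$, where
\[
 E_0=2\beta\ln2+h(2\beta)/2.
\]
We have to find parameters for which $E>E_0$. Put
\[
 c=\sqrt{1-2\beta},\qquad \alpha=\frac{1-c}2,\qquad t=\frac c{\sqrt{1-c^2}}.
\]
Then $a=c(1-\alpha)$, $b=c\alpha$ and $a-b=c^2$, whence
\[
 H(a,b)=c(1-\alpha)\ln(1-\alpha)-c\alpha\ln\alpha-c^2\ln c.
\]
Using $(1-c)(1-\alpha)=(1+c)\alpha=\beta$ and
$\alpha(1-\alpha)=\beta/2$, we obtain
\begin{equation}\label{E0}
 h(\alpha)+H(a,b)=-\beta\ln(\beta/2)-c^2\ln c=E_0.
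\end{equation}

Now let $p=1-\eta$, where $\eta\to0$ and $\beta$ stays fixed.
By~(\ref{gam}), $\gamma=O(\eta)$. Take $x=\gamma\sqrt{ab}$, which is
less than $b$ for small $\eta$. By~(\ref{exp}),
\[
 H(a,x)+H(b,x)+2x\ln\gamma=2x+O(\eta^2)=\gamma c\sqrt{1-c^2}+O(\eta^2).
\]
Expanding~(\ref{kap}), and noting that
$t^2/(1+t^2)=c^2=1-2\beta$, we find
\begin{align*}
 \ln\kappa&=\frac{\gamma t}{1+t^2}-\frac\eta2\,h\!\left(\frac{t^2}{1+t^2}\right)+O(\eta^2)\\
 &=\gamma c\sqrt{1-c^2}-\frac\eta2\,h(2\beta)+O(\eta^2).
\end{align*}
The terms linear in $\gamma$ cancel in~(\ref{E}). In view
of~(\ref{E0}),
\begin{align*}
 E&=h(\alpha)+(1-\eta)H(a,b)+\frac\eta2\,h(2\beta)+O(\eta^2)\\
  &=E_0+\eta\bigl(h(\alpha)-2\beta\ln2\bigr)+O(\eta^2).
\end{align*}
The coefficient of $\eta$ is positive. Indeed, since $0<c<1$,
\[
 \ln2-h(\alpha)=\sum_{m\ge1}\frac{c^{2m}}{2m(2m-1)}<c^2\ln2=(1-2\beta)\ln2.
\]
Thus $E>E_0$ for all small enough $\eta>0$.

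\begin{pnote}
Informally, the two terms of this coefficient explain the gap. The
trace norm of $K_{n,k}$ is carried by about $e^{h(\alpha)n}$
singular values, while the covering in~(\ref{ork}) has only about
$4^k=e^{2\beta n\ln2}$ rectangles. For $\beta=0.4$, these numbers
are about $2^{0.85n}$ and $2^{0.8n}$. So a partition needs many
rectangles that are much smaller than the optimal ones, and the
noise operator damps the contribution of such rectangles.
\end{pnote}

{\bf III.} To prove $(b)$, fix $p\in(1/2,1)$ and let $\beta\to0$.
Put
\[
 \alpha=\beta/3,\qquad x=b=2\beta/3,\qquad t^{2p}=2b.
\]
Then $t\to0$, and $\gamma=(1+o(1))\,t^{2p-1}\to0$. Hence
\[
 \alpha\ln(1-\gamma^2)=o(\beta),\qquad
 2px\ln\gamma=(2p-1)\,b\ln(2b)+o(\beta).
\]
Since $t^2=o(t^{2p})$, formula~(\ref{kap}) gives
\[
 \ln\kappa=\left(p-\tfrac12+o(1)\right)t^{2p}=(2p-1)\,b+o(\beta).
\]
Further, $H(b,x)=0$, and $H(a,x)=H(a,b)=b\ln(e/b)+o(\beta)$
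by~(\ref{exp}). Substitution into~(\ref{E}) yields
\begin{align*}
 E&=\alpha\ln(e/\alpha)+b\ln(e/b)+(2p-1)\,b\ln2+o(\beta)\\
  &=h(\beta)+\beta\left(\ln3-\tfrac43(1-p)\ln2+o(1)\right).
\end{align*}
Choose $p$ close enough to 1, and then $\beta_0$ small enough. For
$\beta<\beta_0$ we get $E>h(\beta)+\beta\ln(3-\varepsilon)$, which
proves $(b)$.
\end{proof}

Comparing part $(b)$ with~(\ref{xor}), we see that cancellations
give a polynomial saving on the sparse layers.

\begin{corol}
For every sufficiently small fixed $\beta>0$, for
$k=\lfloor\beta n\rfloor$ and all sufficiently large $n$,
\[
 \SUM_2(K_{n,k})\ge1.49^k\cdot\XOR_2(K_{n,k}).
\]
\end{corol}

The exact exponent of $\SUM_2(D_N)$ remains unknown. By
Corollary~\ref{size} and~\cite{ye26b}, it lies between $1.1635$ and
$1.1989$. We also do not know whether the base~3 in
Theorem~\ref{kneser} can be replaced by a quantity that grows
without bound as $\beta\to0$.

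\end{document}
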